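# The Optimal Rank Error of Private Quantile Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Pasupathy and Awan (2026) build private tests on a noisy binary search that selects a sample quantile from $N$ bins under $\epsilon$-Gaussian differential privacy. We determine how far its rank error can be reduced. At failure probability $\beta$, the minimax rank error is
$$
\frac1\epsilon\left(\sqrt{2\log(1/\beta)}+\sqrt{\tfrac12\log N}\right),
$$
up to an additive $O(\log\log(N/\beta)/\min\{\epsilon,1\})$, and up to an additive constant when $\epsilon$ and $\beta$ are fixed. The lower bound is stronger than the usual packing bound. The optimum cannot be reached by adding Gaussian noise. For fixed $\beta$, the best adaptive composition of Gaussian mechanisms is asymptotically worse by a factor of exactly $\sqrt2$, and the best composition of scalar ones is worse by a factor of exactly $2$.

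## 1 Introduction

Many differentially private (DP) procedures begin by locating the data with a private quantile. The mean estimator and the tests of Chen, Pasupathy and Awan (2026) are of this kind. Their routine `GDP-Quant` runs a noisy binary search over $N=2^T$ bins, and its rank error determines how many observations are later clamped. If no bin holds two records, they show that with probability $1-\beta$ this error is at most
$$
1+\frac1\epsilon\sqrt{2T\log(T/\beta)}.
$$

A search that can recover from its mistakes improves this to order $\sqrt{\log(N/\beta)}/\epsilon$, and packing arguments show that this order is optimal. That leaves open the constants, which are the main concern of Chen et al. It also leaves open whether noisy search is the right approach. Gaussian differential privacy (GDP) describes the Gaussian mechanism and its compositions without loss, so one might expect a well-designed search to be optimal.

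In this paper, we find the optimal constants and show that no such search attains them.

**Contributions:**

- **Sharp rank error.** We prove lower and upper bounds that agree in the coefficients of both $\sqrt{\log(1/\beta)}$ and $\sqrt{\log N}$ (Theorems 6 and 7). They also hold under zero-concentrated DP, and the mechanism allows ties.
- **Optimality up to an additive constant.** For fixed $\epsilon$ and $\beta$, a search with $O(\log\log N)$ rounds comes within $O(1)$ ranks of the optimum (Theorem 9).
- **The exact cost of Gaussian noise.** The optimal value of $\epsilon\times(\text{rank error})$ is asymptotic to $\sqrt{(\log N)/2}$ for general mechanisms, to $\sqrt{\log N}$ for compositions of Gaussian mechanisms, and to $\sqrt{2\log N}$ for compositions of scalar ones (Theorem 10).

**Organization:** Section 2 gives background. Section 3 formulates the problem and presents two algorithms. Section 4 states the optimality results, and Section 5 discusses their limits. All proofs are in Appendix A.

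**Related Work:** The closest work is Chen et al. (2026), who refine the search of Huang et al. (2021). Cho and Awan (2026) analyze a one-sided variant. Error-correcting search is studied by Feige et al. (1994) and Karp and Kleinberg (2007), and with sharp query counts by Gretta and Price (2024). Steinke and Steinke (2025, Appendix A) use noisy search under concentrated DP, and Bun and Steinke (2016) develop packing bounds for that notion. To our knowledge, this literature determines the private rank error only up to a constant factor. Leeman and Manurangsi (2025) study general selection with Gaussian queries.

The reduction to interior points is due to Bun et al. (2015). Selecting a tree node that holds most of the data is a standard approach under relaxed privacy notions (Beimel et al., 2013; Bun et al., 2015, 2018; Kaplan et al., 2020). We also borrow stability-based release from Dwork and Lei (2009), the use of a uniform background distribution as in Balcer and Vadhan (2019), and search over the levels of a tree from van Emde Boas (1975). Our lower bound for Gaussian queries combines a reference-measure argument from channel coding (Polyanskiy et al., 2010) with fully adaptive composition (Smith and Thakurta, 2022).

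## 2 Background

### 2.1 Quantile Selection

Records take values in $[N]=\{1,\dots,N\}$, where $N=2^T\ge2$. For $x\in[N]^n$, let $x_{(i)}$ be the order statistics, with $x_{(i)}=1$ for $i<1$ and $x_{(i)}=N$ for $i>n$. Given a target rank $r\in[n]$ and an integer $\tau\geq 0$, a point $y\in[N]$ has *rank error at most $\tau$* if
$$
x_{(r-\tau)}\le y\le x_{(r+\tau)}.
$$
For distinct records, the rank error differs by at most one from $|\#\{i:x_i\le y\}-r|$. A mechanism is *$(\tau,\beta)$-accurate* if, on every dataset, its output has rank error at most $\tau$ with probability at least $1-\beta$. Throughout, $0<\beta\le1/4$.

### 2.2 Differential Privacy

Datasets are *neighbors* if they differ in one record. Let $P_x$ be the output law of a mechanism on $x$, let $\Phi$ be the standard normal distribution function, and let
$$
H_\epsilon(p)=\Phi(\Phi^{-1}(p)+\epsilon).
$$
This function is concave. A mechanism is *$\epsilon$-GDP* if and only if $P_{x'}(S)\le H_\epsilon(P_x(S))$ for all events $S$ and all neighbors $x,x'$ (Dong et al., 2022; Awan and Vadhan, 2023). Squared GDP parameters add under adaptive composition.

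An $\epsilon$-GDP mechanism is *$(\epsilon^2/2)$-zero-concentrated DP* (zCDP). Under the latter condition, datasets that differ in $j$ records satisfy $D_\alpha(P_x\|P_{x'})\le\alpha\epsilon^2j^2/2$ for all $\alpha>1$, where $D_\alpha$ is the Rényi divergence (Bun and Steinke, 2016).

Write $\lambda(p)=\sqrt{2\log(1/p)}$ and $\delta_\epsilon=2\Phi(\epsilon/2)-1$. We use two elementary bounds:
$$
\Phi(-t-\lambda(p))\le p\,\Phi(-t)\quad(t\ge0),\qquad \tfrac13\min\{\epsilon,1\}\le\delta_\epsilon\le\min\{\epsilon,1\}. \tag{1}
$$

## 3 Problem Formulation and Basic Algorithms

### 3.1 Problem Formulation

Let $\tau^*=\tau^*(N,\epsilon,\beta)$ be the least $\tau$ such that a $(\tau,\beta)$-accurate $\epsilon$-GDP mechanism exists for every $n$ and $r$. We compare $\epsilon\tau^*$ with
$$
\Psi=\lambda(\beta)+\tfrac12\lambda(1/N)=\sqrt{2\log(1/\beta)}+\sqrt{\tfrac12\log N}.
$$

**Definition 1 (Gaussian query algorithm).** Such an algorithm runs for a bounded number of rounds. In round $i$ it uses earlier answers and its own randomness to choose any function $F_i:[N]^n\to\mathbb R^{d_i}$ of $\ell_2$-sensitivity at most $\mu_i$. It then observes $F_i(x)+\mathcal N(0,I_{d_i})$. It has no other access to the data, and $\sum_i\mu_i^2\le\epsilon^2$ for every sequence of answers. The algorithm is *scalar* if always $d_i=1$.

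`GDP-Quant` is a scalar algorithm. Define $\tau^*_{\rm Gauss}$ and $\tau^*_{\rm scalar}$ like $\tau^*$, with the mechanism restricted to these two classes.

An *interior point* of a dataset is a point $y$ with $\min_ix_i\le y\le\max_ix_i$.

**Lemma 2 (Reduction).** *Let $w=2\tau+1$.*

*(a) A mechanism that uses only the multiset of its $w$ records, and finds an interior point with probability at least $1-\beta$, yields a $(\tau,\beta)$-accurate mechanism for every $n$ and $r$.*

*(b) A $(\tau,\beta)$-accurate mechanism for any one pair $n,r$ with $\tau<r\le n-\tau$ yields a mechanism that finds an interior point of $w$ records with probability at least $1-\beta$.*

*Both reductions preserve the privacy guarantee and the classes of Definition 1.*

From now on, datasets have $w=2\tau+1$ records and the goal is an interior point. For an interval $I$, let $L(I)$ and $R(I)$ count the records strictly to its left and strictly to its right.

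### 3.2 Smoothing a Stable Rule

Both algorithms start from a distribution $q_x$ that never errs and changes slowly with $x$. It is not private, because its support depends on the data. We repair this by adding a small measure $f_x$ whose tails fall as fast as GDP permits. The next lemma shows that the tails may use the whole budget $\epsilon$, with no share set aside for $q_x$.

For an ordered pair of neighbors $x,x'$, write $q,f$ for the values at $x$ and $q',f'$ for those at $x'$. Let $U=\{y:f'(y)>f(y)\}$.

**Lemma 3 (Smoothing).** *On a finite set, let $q_x$ be a probability vector and let $f_x\ge0$ have total mass $|f_x|\le1/2$. Suppose that for every ordered pair of neighbors:*

*(i) there are $\eta_y>0$ and $t_y\in\mathbb R$ for $y\in U$, with $\sum_{y\in U}\eta_y\le1/5$, such that $f(y)\ge\eta_y\Phi(t_y)$ and $f'(y)\le\eta_y\Phi(t_y+\epsilon)$;*

*(ii) $q'(y)-q(y)\le\frac{\delta_\epsilon}5\big(q(y)+f(y)\mathbf 1\{y\notin U\}\big)$ for all $y$.*

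*Then $P_x=f_x+(1-|f_x|)\,q_x$ is $\epsilon$-GDP.*

### 3.3 Selection on a Tree

Arrange $[N]$ as a binary search tree. Starting from $[N]$, assign each nonempty interval $\{a,\dots,b\}$ to its midpoint $y=\lfloor(a+b)/2\rfloor$, call it $I_y$, and recurse on the parts to the left and right of $y$. There are at most $T+1$ levels, and the intervals on each level are disjoint.

> **Algorithm 1: `TreeQuant`$(\epsilon,\beta)$**
>
> **Parameters:** $M=(T+1)(5+2\Psi)$, $\ \kappa=\delta_\epsilon/20$,
> $$g=\left\lceil\frac{\log(20M)}{\log(1+\kappa)}\right\rceil,\qquad B=g+\left\lceil\frac{\lambda(\beta)}\epsilon\right\rceil,\qquad \tau=B+g+\left\lceil\frac{\lambda(1/N)}{2\epsilon}\right\rceil.$$
>
> **Input:** $w=2\tau+1$ records.
>
> 1. $s(y)\leftarrow\big(B-\min\{\#\{i:x_i\le y\},\#\{i:x_i\ge y\}\}\big)_+$.
> 2. $e(y)\leftarrow\max\{s(y),\ (L(I_y)-B)_++(R(I_y)-B)_+\}$.
> 3. Let $q(y)$ be proportional to $\big((1+\kappa)^{-e(y)}-(1+\kappa)^{-g}\big)_+$.
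> 4. $f(y)\leftarrow\max\left\{\dfrac{\Phi(-\epsilon(e(y)-g)_+)}{10M},\ \dfrac{\Phi(-\epsilon(s(y)-g)_+)}{10N}\right\}$.
>
> **Output:** a draw from $f+(1-|f|)q$.

The score $e(y)$ vanishes when $y$ has at least $B$ records on each side and $I_y$ contains the middle $w-2B$ records. As those records leave $I_y$, the probability of $y$ falls along a Gaussian tail until it meets the second term of $f$. That term is a uniform background, damped away from the center of the data.

### 3.4 Search over Levels

The second algorithm searches over the levels of the dyadic partition of $[N]$. A dyadic interval of level $k$ has length $2^{T-k}$. Fix $\theta\in(0,1/4]$, and call $d(I)=L(I)+R(I)$ the *deficit* of $I$.

A *probe* receives $K$ disjoint intervals, called cells, and returns a cell, `left` or `right`. It *succeeds* in either of these cases:

- it returns a cell of deficit at most $\theta w/2$;
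- it returns a side, and every cell of deficit at most $\theta w$ has a record strictly on that side.

> **Algorithm 2: `LevelSearch`$(\theta,\beta)$**
>
> **Input:** $w$ records.
>
> 1. $I\leftarrow[N]$, $\ \mathrm{lo}\leftarrow0$, $\ \mathrm{hi}\leftarrow T+1$.
> 2. While $\mathrm{hi}-\mathrm{lo}>1$, set $k\leftarrow\lfloor(\mathrm{lo}+\mathrm{hi})/2\rfloor$ and probe the dyadic subintervals of $I$ of level $k$.
>    - If a cell is returned, let $I$ be that cell and set $\mathrm{lo}\leftarrow k$.
>    - Otherwise, record the side and set $\mathrm{hi}\leftarrow k$.
> 3. If $\mathrm{lo}=T$, output the only point of $I$ and stop.
> 4. Add Gaussian noise with standard deviation $\theta w/(4\lambda(\beta/4))$ to the counts of the two halves of $I$. If both results are at least $\theta w/4$, output the largest point of the left half and stop.
> 5. Take the half with the larger noisy count, and output its endpoint on the last recorded side.

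**Lemma 4 (`LevelSearch`).** *There are at most $m=\lceil\log_2(T+1)\rceil$ probes, and probe $i$ has at most $2^{t_i}$ cells, where $t_i=\lceil(T+1)2^{-i}\rceil$. If probe $i$ fails with conditional probability at most $\gamma_i=\beta/(4i^2)$, then the output is interior with probability at least $1-\beta$.*

**Lemma 5 (A private probe).** *Let $\theta=1/4$, $\gamma\le1/2$ and $\mu\le\epsilon$. If $\mu w\ge\lambda(1/K)+1000(1+\epsilon)/\gamma$, then there is a $\mu$-GDP probe of $K$ cells that fails with probability at most $\gamma$.*

Successive probes involve about $N^{1/2},N^{1/4},\dots$ cells. The leading terms of their squared budgets therefore sum to about $2(\log N)/w^2$, the cost of a single probe of $N$ cells.

## 4 Optimal Rank Error

### 4.1 Arbitrary Failure Probability

**Theorem 6 (Lower bound).** *For any integer $N\geq 2$, an $(\epsilon^2/2)$-zCDP mechanism that finds an interior point of $2\tau+1$ records with probability at least $1-\beta$ must have*
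$$
\tau\ge\frac{\Psi-2.3}\epsilon-\frac32 .
$$
*In particular, $\tau^*$ satisfies this bound.*

**Proof sketch.** Place just under $\lambda(\beta)/\epsilon$ records at each end of the domain, and the rest at one value $a$. Neither end group is large enough to rely on, so the mechanism must often output $a$ itself. Identifying $a$ takes a further $\lambda(1/N)/\epsilon$ records.

**Theorem 7 (`TreeQuant`).** *Algorithm 1 is $\epsilon$-GDP and finds an interior point with probability at least $1-\beta$. Hence, for an absolute constant $C$,*
$$
\tau^*\le\frac\Psi\epsilon+\frac{C\log\log(N/\beta)}{\min\{\epsilon,1\}} .
$$

Thus $\tau^*\sim\Psi/\epsilon$ whenever $N/\beta\to\infty$ with $\epsilon$ bounded. Packing with constant datasets gives only the leading term $(\lambda(\beta)+\lambda(\beta/N))/(2\epsilon)$. At $\beta=1/N$ this is about $1.21\,\lambda(1/N)/\epsilon$, while the true value is $1.5\,\lambda(1/N)/\epsilon$.

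The difference matters in the calibration of Chen et al., where $N=n^{\eta+o(1)}$ and $\beta=n^{2-\eta}$ with $\eta>2$. Their guarantee has order $(\log n)/\epsilon$, and the optimum is
$$
\big(\sqrt{2\eta-4}+\sqrt{\eta/2}+o(1)\big)\frac{\sqrt{\log n}}\epsilon .
$$

**Remark 8.** Assuming at most one record per bin, as Chen et al. do, does not avoid the lower bounds. In Lemma 2(b), put the $n-w$ padding records in distinct bins at the two ends. Cut the remaining bins into $N'=\lfloor(N-n)/w\rfloor$ blocks of length $w$. Send record $i$ of an instance on $[N']$ to position $i$ of its block, and report the block of the output. The lower bounds of this section then hold with $N'$ in place of $N$, provided $N'\geq2$. In the calibration above, with $\epsilon$ fixed and $w$ polylogarithmic in $n$, we have $\log N'\sim\log N$.

### 4.2 Fixed Failure Probability

For fixed $\beta$, Algorithm 2 removes the $\log\log N$ remainder.

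**Theorem 9.** *With an $O(1)$ term that depends only on $\beta$ and an upper bound for $\epsilon$,*
$$
\epsilon\tau^*=\sqrt{\tfrac12\log N}+O(1).
$$

### 4.3 Gaussian Query Algorithms

**Theorem 10.** *Let $z_p=\Phi^{-1}(1-p)$. Then*
$$
\tau^*_{\rm Gauss}\ge\frac{z_{1/N}+z_\beta}{\sqrt2\,\epsilon}-\frac12,\qquad
\tau^*_{\rm scalar}\ge\frac{z_{1/N}+z_\beta}{\epsilon}-\frac12 .
$$
*For fixed $\epsilon$ and $\beta$, both bounds are asymptotically attained. As $N\to\infty$,*
$$
\tau^*_{\rm Gauss}/\tau^*\to\sqrt2,\qquad \tau^*_{\rm scalar}/\tau^*\to2 .
$$

The theorem allows nonlinear queries and adaptively chosen budgets. The gap has a simple interpretation. When a record moves from one cell to another, a Gaussian histogram pays for the change in both counts. In Lemma 3, the tail of $f$ pays only for the cell whose probability increases.

## 5 Discussion

The rank error of private quantile selection separates into a confidence term and a domain term, and we have found the optimal coefficient of each. Replacing `GDP-Quant` by any other scalar Gaussian search still leaves a factor of at least two in the domain term.

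The constants in our remainders are large. We do not claim that these algorithms outperform `GDP-Quant` at the domain sizes used in practice, and a practical mechanism with the same leading terms would be useful.

Two sharper questions remain open. We do not know whether the remainder in Theorem 7 can be made $O(1/\min\{\epsilon,1\})$ uniformly in $\beta$. We have also determined $\tau^*_{\rm Gauss}$ and $\tau^*_{\rm scalar}$ only to first order and for fixed $\beta$.

## Appendix A. Proofs and Technical Details

### A.1 Proofs for Section 3

**Proof of Lemma 2.** (a) Run the mechanism on the window $x_{(r-\tau)},\dots,x_{(r+\tau)}$. It suffices to show that neighbors have windows that differ, as multisets, by at most one replacement.

By symmetry, suppose $x'$ is obtained by increasing one record. There are indices $p\le q$ with $x'_{(i)}=x_{(i+1)}$ for $p\le i<q$, and $x'_{(i)}=x_{(i)}$ for $i\notin[p,q]$. If $[p,q]$ misses the window, nothing changes. If they intersect in $[p',q']$, the window loses $x_{(p')}$ and gains $x'_{(q')}$.

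(b) Pad the $w$ records with $r-\tau-1$ copies of $1$ and $n-r-\tau$ copies of $N$. ∎

**Proof of Lemma 3.** Write $\delta=\delta_\epsilon$. The concave function $H_\epsilon(p)-p$ attains its maximum $\delta$ at $p_0=\Phi(-\epsilon/2)$. Define $\Delta(p)=H_\epsilon(p)-p$ for $p\le p_0$, and $\Delta(p)=\delta$ for $p>p_0$. Then $\Delta$ is concave and nondecreasing, with $\Delta(0)=0$. On $[0,1]$ it dominates both $H_\epsilon(p)-p$ and $\delta p$.

It suffices to prove, for all events and all ordered pairs of neighbors, that
$$
P_{x'}(S)-P_x(S)\le\Delta(P_x(S)). \tag{2}
$$
Indeed, suppose (2) holds but $P_{x'}(S)>H_\epsilon(P_x(S))$. Then $P_x(S)>p_0$, so $P_{x'}(S^c)<1-H_\epsilon(p_0)=p_0$. The symmetry of $\Phi$ also gives $P_x(S^c)>H_\epsilon(P_{x'}(S^c))$. This contradicts (2) for $S^c$ and the reversed pair.

Condition (i) for the reversed pair gives $|f|-|f'|\le\delta/5$. Let
$$
h(y)=(1-|f|)q(y)+f(y)\mathbf 1\{y\notin U\}.
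$$
By (ii) and $1-|f|\ge1/2$, we have pointwise
$$
(1-|f'|)q'-(1-|f|)q=(1-|f'|)(q'-q)+(|f|-|f'|)q\le\tfrac45\delta h .
$$
Summing over $S$ and using (i),
$$
P_{x'}(S)-P_x(S)\le\tfrac45\Delta(h(S))+\sum_{y\in S\cap U}\eta_y\Delta(\Phi(t_y))
\le\Delta\Big(\tfrac45h(S)+\sum_{y\in S\cap U}\eta_y\Phi(t_y)\Big).
$$
The last step is Jensen's inequality, since the weights sum to at most one and $\Delta(0)=0$. The argument of $\Delta$ is at most $h(S)+f(S\cap U)=P_x(S)$, which proves (2). ∎

**Proof of Lemma 4.** By induction, probe $i$ has $k-\mathrm{lo}\le t_i$, and afterwards $\mathrm{hi}-\mathrm{lo}\le t_i$. Since $t_m=1$, the first claim follows.

We have $\sum_i\gamma_i<\beta/2$. By (1), each noise variable in step 4 has absolute value at least $\theta w/4$ with probability at most $\beta/4$. Assume that all probes succeed and neither of these two events occurs. Then $d(I)\le\theta w/2$ throughout, so step 3 can only output a record. If step 4 produces the output, both halves contain records, and the output is interior.

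Otherwise, the half with the smaller noisy count has fewer than $\theta w/2$ records. The other half $J$ therefore has $d(J)<\theta w$, and in particular it contains a record. Since $\mathrm{hi}=\mathrm{lo}+1\le T$, some probe returned a side. The last such probe was at level $\mathrm{hi}$, and $J$ was one of its cells. Thus $J$ has a record on the recorded side, and its endpoint on that side is interior. ∎

**Proof of Lemma 5.** Let $g=\lceil40/(\gamma\delta_\mu)\rceil$. By (1), $\mu g\le125(1+\epsilon)/\gamma$. The hypothesis then gives $g\le w/8$ and $\mu(w-g)\ge\lambda(1/K)$. With $I$ ranging over the cells, define
$$
q(I)=\Big(1-\frac{d(I)}g\Big)_+,\qquad q(\mathtt{left})=\frac1g\max_I\min\{L(I),\,g,\,(w/2-d(I))_+\},
$$
and give the remaining mass to `right`. Only a cell with $d(I)<w/2$ contributes to these expressions, and there is at most one such cell. Since $L(I)\le d(I)$, the remaining mass is nonnegative.

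A draw from $q$ always succeeds. A returned cell has deficit below $g\le w/8$. If some cell has $d(I)\le w/4$, then $q(\mathtt{left})=\min\{L(I),g\}/g$. So $q(\mathtt{left})=0$ when $L(I)=0$, and $q(\mathtt{right})=0$ when $R(I)=0$.

Next, define
$$
f(\mathtt{left})=f(\mathtt{right})=\frac\gamma4,\qquad f(I)=\frac\gamma3\Phi(-\mu(d(I)-g)_+).
$$
Put $v=w-g$. A cell with $c$ records has $(d(I)-g)_+=(v-c)_+$. Convexity of $\Phi$ on $(-\infty,0]$ gives
$$
\Phi(-\mu(v-c)_+)\le\Phi(-\mu v)+\frac c{2v}\le\frac1{2K}+\frac c{2v}.
$$
The sum over cells is at most $3/2$, so $|f|\le\gamma$. A draw from $f+(1-|f|)q$ therefore fails with probability at most $\gamma$.

It remains to check Lemma 3 with parameter $\mu$. Only the cell that receives the new record can lie in $U$, so (i) holds with weight $\gamma/3\le1/5$. For (ii), the values of $q$ on the two sides change by at most $2/g\le(\delta_\mu/5)(\gamma/4)$. If $q(I)$ increases, then $d(I)\le g$ on both datasets, so $f(I)=f'(I)=\gamma/6$. The increase is at most $1/g\le(\delta_\mu/5)(\gamma/6)$. ∎

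### A.2 Proofs for Section 4

**Proof of Theorem 6.** Let $x,x'$ differ in at most $j$ records. Hölder's inequality gives
$$
P_x(S)\le\big(e^{\alpha\epsilon^2j^2/2}P_{x'}(S)\big)^{(\alpha-1)/\alpha}.
$$
Equivalently, $\lambda(P_{x'}(S))^2\le\frac{\alpha}{\alpha-1}\lambda(P_x(S))^2+\alpha\epsilon^2j^2$. Taking the infimum over $\alpha>1$,
$$
\lambda(P_{x'}(S))\le\lambda(P_x(S))+\epsilon j. \tag{3}
$$
Now fix $j=\lfloor(\lambda(\beta)-\lambda(1/4))/\epsilon\rfloor$. By (3), an event of probability at most $\beta$ on one dataset has probability at most $1/4$ on every dataset within distance $j$.

First, $j\le\tau$. Otherwise, the dataset with $\tau+1$ copies of $1$ and $\tau$ copies of $N$ would be within distance $j$ of both $(1,\dots,1)$ and $(N,\dots,N)$. The events $\{y>1\}$ and $\{y<N\}$ would each have probability at most $1/4$, although they cover $[N]$.

For $a\in[N]$, let
$$
x^a=(\underbrace{1,\dots,1}_{j},\underbrace{a,\dots,a}_{w-2j},\underbrace{N,\dots,N}_{j}).
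$$
Replacing the first $j$ records by $a$ makes every $y<a$ an error. Hence $P_{x^a}(y<a)\le1/4$, and likewise $P_{x^a}(y>a)\le1/4$. Thus $P_{x^a}(y=a)\ge1/2$ for every $a$.

Some $a$ has $P_{x^1}(y=a)\le1/N$. Since $x^1$ and $x^a$ differ in at most $w-2j$ records, (3) gives
$$
\epsilon(2\tau+1-2j)\ge\lambda(1/N)-\lambda(1/2).
$$
Substitute the value of $j$ and use $\lambda(1/4)+\lambda(1/2)/2<2.3$. ∎

**Proof of Theorem 7.**

*Step 1: the scores.* A replacement raises at most one of $L(I_y),R(I_y)$ and lowers at most one, each by at most one. Therefore $s(y)$ and $e(y)$ are integers that change by at most one between neighbors.

Let $J=[x_{(B)},x_{(w+1-B)}]$. Descend the tree toward $J$ until the midpoint $y$ lies in $J$. Then $y\in J\subseteq I_y$, so $e(y)=0$. In particular, $q$ is well defined.

*Step 2: heavy and light points.* Let $c(y)$ count the records in $I_y$. Call $y$ *heavy* if $c(y)>g$, and *light* otherwise. We have $g\ge20\max\{1,1/\epsilon\}$ and $w\le4g+2\Psi/\epsilon+5$. So there are at most $(T+1)w/g\le M$ heavy points.

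We claim that
$$
e(y)\ge w-2B+s(y)-c(y).
$$
If $s(y)=0$, this follows from $L(I_y)+R(I_y)=w-c(y)$. Otherwise, by symmetry, assume $\#\{i:x_i\le y\}=B-s(y)$. Then $L(I_y)\le B-s(y)$, so $R(I_y)-B\ge w-2B+s(y)-c(y)$, which proves the claim.

Since $w-2B\ge2g+\lambda(1/N)/\epsilon$, every light point satisfies
$$
e(y)-g\ge s(y)+\lambda(1/N)/\epsilon. \tag{4}
$$
By (1), the second term attains the maximum that defines $f(y)$ at every light point. It follows that $|f|\le\frac{M}{20M}+\frac N{20N}=\frac1{10}$.

*Step 3: condition (i).* For $y\in U$, take the term that attains $f'(y)$, choosing the second in a tie. Let $\eta_y$ be its coefficient, either $1/(10M)$ or $1/(10N)$. Let $t_y$ be the argument of $\Phi$ in that term, evaluated at $x$. The two inequalities in (i) follow from Step 1. The first term is chosen only at points that are heavy for $x'$, so $\sum\eta_y\le1/10+1/10$.

*Step 4: condition (ii).* Let $\xi=(1+\kappa)^{-g}\le1/(20M)$, and write
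$$
k(y)=\big((1+\kappa)^{-e(y)}-\xi\big)_+,\qquad Z=\sum_yk(y).
$$
Step 1 gives $Z\ge1-\xi\ge19/20$.

Let $V$ be the union of the supports of $k$ and $k'$. Outside $V$, condition (ii) is trivial. On $V$ we have $s\le e\le g$ for both datasets, so $f=f'\ge1/(20M)\ge\xi$. By (4), all points of $V$ are heavy for $x$, so $|V|\le M$.

On $V$ we also have $|k'-k|\le\kappa(k+\xi)$. Hence $Z'\ge Z-\kappa(Z+M\xi)\ge(1-1.1\kappa)Z$. Using $1/Z\le1.1$ and $\kappa\le1/20$,
$$
q'\le\frac{(1+\kappa)q+1.1\kappa\xi}{1-1.1\kappa}\le q+4\kappa(q+\xi)\le q+\frac{\delta_\epsilon}5(q+f)\quad\text{on }V.
$$
As $V\cap U=\emptyset$, this is (ii). By Lemma 3, the algorithm is $\epsilon$-GDP.

*Step 5: accuracy.* A point that is not interior has $e(y)\ge s(y)=B$, so $q(y)=0$. By Step 2, the total $f$-mass of such points is at most
$$
\left(\tfrac1{10}+\tfrac1{10}\right)\Phi(-\epsilon(B-g))\le\beta .
$$
Finally, $\tau\le\Psi/\epsilon+2g+2$ and $g=O(\log(M)/\delta_\epsilon)$, with $\log M=O(\log\log(N/\beta))$. Apply (1) and Lemma 2(a). ∎

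**Proof of Theorem 9.** The lower bound is Theorem 6. For the upper bound, use the notation of Lemma 4 and set $a_i=\lambda(2^{-t_i})$. For $i\le m$ we have $t_i\le2(T+1)2^{-i}$, and $\sum_{i\le m} t_i\le T+1+m$. Therefore
$$
\sum_{i\le m}a_i^2\le2\log N+O(m),\qquad a_i=O(2^{-i/2}\sqrt T). \tag{5}
$$
Let $\theta=1/4$ and $c_i=1000(1+\epsilon)/\gamma_i$. Take $w$ to be the least odd positive integer with
$$
\epsilon^2w^2\ge\sum_{i\le m}(a_i+c_i)^2+32\,\theta^{-2}\lambda(\beta/4)^2. \tag{6}
$$
In round $i$, use the probe of Lemma 5 with $\mu_i=(a_i+c_i)/w\le\epsilon$. The two counts in step 4 have total squared budget $32\lambda(\beta/4)^2/(\theta w)^2$. By (6) and composition, Algorithm 2 is $\epsilon$-GDP. By Lemma 4, it finds an interior point with probability at least $1-\beta$.

Since $c_i=O(i^2)$, we have $\sum a_ic_i=O(\sqrt T)$ and $\sum c_i^2=O(m^5)=O(\sqrt T)$. The right side of (6) is thus at most $2\log N+O(\sqrt T)$, and $\epsilon w\le\sqrt{2\log N}+O(1)$. Apply Lemma 2(a). ∎

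**Proof of Theorem 10.**

*Lower bounds.* We use Jung's theorem (Jung, 1901): a subset of $\mathbb R^d$ of diameter $D$ lies in a ball of radius $D\sqrt{d/(2d+2)}$. Put $\rho=1/2$ for scalar algorithms and $\rho=1/\sqrt2$ otherwise.

Let $x^a=(a,\dots,a)\in[N]^w$, and let $P_a$ be the law of the run on $x^a$. For any query, the set $\{F_i(x^a):a\in[N]\}$ has diameter at most $\mu_iw$. It therefore lies within distance $\rho\mu_iw$ of the center $o_i$ of its smallest enclosing ball. Let $P_0$ be the law of the run in which query $i$ is answered by $o_i+\mathcal N(0,I)$. This law does not depend on $a$. We claim that for every $a$ and every event $S$,
$$
P_a(S)\le H_{\rho\epsilon w}(P_0(S)). \tag{7}
$$

By concavity of $H$, we may fix the internal randomness of the algorithm. For a history $\pi$ of answers, define $u\ge0$ by
$$
u^2=(\rho\epsilon w)^2-\sum_{i\text{ in }\pi}\|F_i(x^a)-o_i\|^2 .
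$$
The budget constraint makes the right side nonnegative. We show by backward induction that $P_a(S\mid\pi)\le H_u(P_0(S\mid\pi))$. For a complete history, the two probabilities are equal.

Otherwise, let $Y$ be the next answer and let $\varphi(Y)=P_0(S\mid\pi,Y)$. Let $u'$ be the next value of $u$, which is determined by $\pi$. By induction,
$$
P_a(S\mid\pi)\le\mathbb E_a[H_{u'}(\varphi(Y))\mid\pi].
$$
The right side is the probability of $\{G\le\Phi^{-1}(\varphi(Y))\}$ when $Y$ is centered at $F_i(x^a)$ and $G\sim\mathcal N(-u',1)$ is independent of $Y$. The same event has probability $P_0(S\mid\pi)$ when $Y$ is centered at $o_i$ and $G\sim\mathcal N(0,1)$. These two laws of $(Y,G)$ are Gaussians with identity covariance whose means are at distance $u$. The Neyman–Pearson lemma completes the induction and proves (7).

Some $a$ has $P_0(y=a)\le1/N$, while accuracy requires $P_a(y=a)\ge1-\beta$. By (7), $\rho\epsilon(2\tau+1)\ge z_{1/N}+z_\beta$, which gives both lower bounds.

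*Upper bounds.* Fix $\theta\in(0,1/4]$. For failure probability $\gamma$, put $b=\lambda(\gamma/4)$ and use the following probe.

1. Add independent $\mathcal N(0,\sigma^2)$ noise to the $K$ cell counts, where $\sigma=(1-2\theta)w/(\lambda(1/K)+2b)$. Let $\hat I$ have the largest noisy count.
2. Release $L(\hat I)$ and $R(\hat I)$ with Gaussian noise of standard deviation $\theta w/(8b)$. If either result is at least $\theta w/8$, return a corresponding side. Otherwise, return $\hat I$.

If some cell has deficit at most $\theta w$, its count exceeds every other count by at least $(1-2\theta)w$. By (1), except with probability $\gamma/4$, its noise exceeds $-\sigma b$ and all other noises are below $\sigma(\lambda(1/K)+b)$. That cell is then $\hat I$.

Except with probability $\gamma/2$, both errors in the second step are smaller than $\theta w/8$. A returned side then holds a record, and a returned cell has deficit below $\theta w/2$. So the probe fails with probability at most $\gamma$.

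The vector of counts has sensitivity $\sqrt2$, so the first step has squared budget $\nu/\sigma^2$ with $\nu=2$. A scalar algorithm can produce the same noisy counts with $\nu=4$. Here $K$ is a power of two, so there is a $K\times K$ Hadamard matrix $A$. If $c$ is the vector of counts, each coordinate of $Ac/2$ has sensitivity at most one. Query each coordinate with noise variance $K\sigma^2/4$, and multiply the answers by $2A^\top/K$.

Run Algorithm 2 with these probes, taking $\gamma=\gamma_i$ and $b_i=\lambda(\gamma_i/4)$ in round $i$. By (5), the total squared budget is at most
$$
\frac1{w^2}\left[\sum_{i\le m}\left(\frac{\nu(a_i+2b_i)^2}{(1-2\theta)^2}+\frac{128b_i^2}{\theta^2}\right)+\frac{32\lambda(\beta/4)^2}{\theta^2}\right]
\le\frac{(2\nu+o(1))\log N}{(1-2\theta)^2w^2}.
$$
Lemmas 4 and 2(a) now give accurate algorithms with
$$
\epsilon\tau\le\frac{(1+o(1))\sqrt{(\nu/2)\log N}}{1-2\theta}.
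$$
Since $\theta$ is arbitrary and $z_{1/N}\sim\sqrt{2\log N}$, these match the lower bounds. The two ratios follow from Theorem 9. ∎
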